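# The Cost of Totality in Preferential Structures for Comparative Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the inflationary injection semantics, finite preorders, finite total preorders, and sets of probability measures on finite spaces can express exactly the same comparisons of likelihood. We show that they do so at very different costs. Replacing a partial order on $N$ states by a total preorder that supports the same comparisons requires $2^{\tau^{N\pm O(\log N)}}$ states in the worst case, where $\tau$ is the golden ratio. The worst case remains doubly exponential if the new preorder may have width $(1-\varepsilon)N$, for any fixed $\varepsilon>0$. If we start from a set of measures on $N$ states and allow subexponential width, the worst-case cost is $2^{3^{N\pm o(N)}}$. We also determine, up to a constant factor in the exponent, how large a model of a given width a consistent formula may need. The formulas involved show that all three bounds in the known small model theorem for sets of measures are optimal up to constant factors.

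## Introduction

An agent who judges some states of the world to be more likely than others may be unable to compare every pair of states. A representation of her uncertainty can leave such pairs incomparable, or it can try to reproduce her judgments with a single ranking. Two questions then arise: can a ranking express the same judgments, and how large must it be?

Harrison-Trainor, Holliday, and Icard (2017), henceforth HHI, answered the first question for the *inflationary injection* semantics of Holliday and Icard (2013). In this semantics, $A$ is at least as likely as $B$ if the states in $B$ can be matched with distinct states in $A$ that are at least as likely. HHI proved that the logic of finite preorders is the logic $\mathsf{IP}$ of imprecise probability (Alon and Heifetz 2014). They also proved that *total* preorders suffice, by a construction that repeatedly duplicates states.

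In this paper we answer the second question. The duplication cannot be avoided. For example, there is a partial order on the 32 valuations of five propositional variables such that every equivalent total preorder has more than $10^{11000}$ states. In general the cost is doubly exponential, and we determine its base. It remains doubly exponential even if we only ask that no more than $0.99N$ states be pairwise incomparable, where $N$ is the original number of states.

Related questions of size have been studied for several other representations:

- **Integer weights.** Linear inequalities with coefficients in $\{-1,0,1\}$ can force weights of size $N^{\Theta(N)}$ (Håstad 1994; Alon and Vũ 1997). This accounts for a singly exponential amount of duplication.
- **Sets of weightings.** The measures that agree with a preorder on $N$ states form a polytope with up to $2^{N-1}$ extreme points (Miranda and Destercke 2015). Writing a simple game as an intersection of weighted games can require exponentially many of them (Taylor and Zwicker 1999; Olsen, Kurz, and Molinero 2016).
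- **Small models.** Building on Fagin, Halpern, and Megiddo (1990), HHI showed that a consistent formula of length $n$ has a model with $O(n^2)$ states, $O(n)$ measures, and probabilities of $O(n\log n)$ bits.

We know of no earlier lower bound on the cost of restricting incomparability in preferential models. Showing that exponentially many measures are needed would only force exponentially many levels in a total preorder. Our main argument uses the injections themselves to force a further exponential.

## Language

The language is generated from countably many propositional variables by
$$\varphi::=p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid(\varphi\succsim\varphi).$$
The other Boolean connectives are abbreviations, and $\varphi\approx\psi$ stands for $(\varphi\succsim\psi)\wedge(\psi\succsim\varphi)$. The *length* of a formula is its number of symbols, with each occurrence of a variable counted as one symbol. A *comparison* is a formula $\alpha\succsim\beta$ in which $\alpha$ and $\beta$ are Boolean.

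All models below are finite. We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2.

## Preferential Semantics

**Definition 1.** A *preferential model* $\mathcal M=\langle W,\succeq,V\rangle$ consists of a set $W$, a valuation $V$, and a preorder $\succeq$ on a nonempty set $W_\succeq\subseteq W$, called its *field*. Let $[\![\varphi]\!]$ be the set of states in the field that satisfy $\varphi$. The Boolean clauses are standard. The formula $\varphi\succsim\psi$ holds iff there is an injection $f\colon[\![\psi]\!]\to[\![\varphi]\!]$ that is *inflationary*, meaning that $f(v)\succeq v$ for all $v\in[\![\psi]\!]$.

The *size* of $\mathcal M$ is $|W_\succeq|$. Its *width* is the largest number of pairwise incomparable states in the field, so width 1 means that the preorder is total. States $u,v$ are *tied* if $u\succeq v\succeq u$. A model is *flat* if all states in its field are tied. In a flat model, comparisons are decided by cardinality.

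An *upset* is a set $U\subseteq W_\succeq$ such that $u\succeq v\in U$ implies $u\in U$. We write ${\uparrow}D$ for the least upset containing $D$.

By Dilworth's (1950) theorem, applied to the classes of tied states, the field of a model of width at most $w$ can be partitioned into $w$ possibly empty *chains*, that is, totally preordered sets. We always list a chain from the top down, breaking ties arbitrarily. Every upset then meets every chain in an initial segment.

The following standard consequence of Hall's marriage theorem is a form of the probabilistic characterization of the injection lifting in (Harrison-Trainor, Holliday, and Icard 2018).

**Lemma 1.** For $A,B\subseteq W_\succeq$, there is an inflationary injection $B\to A$ iff $|A\cap U|\ge|B\cap U|$ for every upset $U$.

*Proof.* An inflationary injection maps $B\cap U$ into $A\cap U$. Conversely, the inequalities give $|A\cap{\uparrow}D|\ge|B\cap{\uparrow}D|\ge|D|$ for all $D\subseteq B$, which is Hall's condition. ∎

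We say that an upset $U$ *refutes* $\alpha\succsim\beta$ if $|[\![\alpha]\!]\cap U|<|[\![\beta]\!]\cap U|$. The next lemma records the size of the construction in Lemma 5 of HHI, which works for any width.

**Lemma 2.** Let $\mathcal M_1,\dots,\mathcal M_m$ be preferential models of size at most $s$, and let $\Gamma$ be the set of comparisons true in all of them.

(a) If each $\mathcal M_j$ has width at most $w$, then $\Gamma$ is the set of comparisons true in some model of width at most $w$ and size at most $(s+1)^m$.

(b) If each $\mathcal M_j$ is flat, then for every $w\ge1$, $\Gamma$ is the set of comparisons true in some model of width at most $w$ and size at most $m(s+1)^{\lceil m/w\rceil}$.

*Proof.* For (a), form block $j$ by replacing each state in the field of $\mathcal M_j$ with $(s+1)^{j-1}$ tied copies. Put each block strictly above all later blocks. The width is at most $w$, and the first $j$ blocks contain at most $(s+1)^j-1$ states.

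Every upset meets each block $j$ in the copies of an upset of $\mathcal M_j$, so it refutes no member of $\Gamma$. If an upset of $\mathcal M_j$ refutes a comparison, then its copies do so by a margin of at least $(s+1)^{j-1}$. Adding all earlier blocks gives an upset of the new model that still refutes the comparison.

For (b), divide the models into at most $\min(m,w)$ groups of at most $\lceil m/w\rceil$ models. Apply (a) with width 1 to each group, and take the disjoint union of the results. A comparison holds in a disjoint union iff it holds in each part. ∎

## Probabilistic Semantics

**Definition 2.** A *multi-measure model* $\mathfrak M=\langle W,\mathcal P,V\rangle$ has a nonempty set $\mathcal P$ of probability measures on $W$ in place of the preorder. Its *size* is $|W|$. The formula $\varphi\succsim\psi$ holds iff $\mu(\varphi)\ge\mu(\psi)$ for all $\mu\in\mathcal P$, where $\mu(\varphi)$ is the measure of the set of states satisfying $\varphi$.

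A formula is *consistent* in $\mathsf{IP}$ iff it is satisfiable in such a model (Alon and Heifetz 2014). We will not need the axioms of $\mathsf{IP}$.

**Definition 3.** Two models, of either kind, are *equivalent* if the same comparisons hold in them.

The truth of $\varphi\succsim\psi$ does not depend on the state of evaluation. Hence equivalent models satisfy the same formulas at states with the same valuation. A state with any desired valuation can be added outside the field of a preferential model, so the state of evaluation plays no role in our bounds. By Lemma 1, a preferential model is equivalent to the multi-measure model given by the uniform measures on its nonempty upsets.

To pass in the other direction, we combine the linear programming argument of Fagin, Halpern, and Megiddo (1990) with the duplication of states used by van der Hoek (1996).

**Lemma 3.** Let $\mathfrak M$ be a multi-measure model of size $N$, let $\Gamma$ be a set of comparisons true in $\mathfrak M$, and let $\gamma$ be a comparison false in $\mathfrak M$. Put $h=\min(N,|\Gamma|+1)$. Then some flat model of size at most $h^{h/2+1}$, consisting of copies of states of $\mathfrak M$, satisfies $\Gamma$ but not $\gamma$.

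*Proof.* Associate with $\alpha\succsim\beta$ the vector in $\{-1,0,1\}^N$ given by the indicator of $\alpha$ minus the indicator of $\beta$. Let $x$ be the vector of $\gamma$. Consider the polyhedron of all $u\ge0$ such that $x\cdot u\le-1$ and $y\cdot u\ge0$ for every vector $y$ of a member of $\Gamma$. It contains a multiple of a measure in $\mathcal P$ and contains no line, so it has a vertex.

The nonzero coordinates of this vertex solve a nonsingular square system of order at most $h$, with all coefficients and constants in $\{-1,0,1\}$. Multiply the vertex by the absolute value of the determinant. By Cramer's rule and Hadamard's inequality, the result $u$ has at most $h$ nonzero coordinates, each an integer at most $h^{h/2}$. Take $u_i$ copies of state $i$. ∎

## Main Results

**Definition 4.** We measure the cost of width $w\ge1$ by three functions.

- $\mathrm{pref}(N,w)$ is the least $T$ such that every preferential model of size $N$ is equivalent to one of width at most $w$ and size at most $T$.
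- $\mathrm{meas}(N,w)$ is the least $T$ such that every multi-measure model of size $N$ is equivalent to a preferential model of width at most $w$ and size at most $T$.
- $\mathrm{sat}(n,w)$ is the least $T$ such that every consistent formula of length at most $n$ is satisfiable in a preferential model of width at most $w$ and size at most $T$.

Let $\tau=(1+\sqrt5)/2$, and let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers. Asymptotic statements are for sufficiently large $N$ or $n$, with constants independent of $w$.

**Theorem 1.** Let $1\le w\le N$.

(a) We have
$$\log\log\mathrm{pref}(N,w)=N\log\tau\pm O\big(w\log(2N/w)\big).$$
Thus totality costs $2^{\tau^{N\pm O(\log N)}}$ states, and any width $w=o(N)$ costs $2^{\tau^{N\pm o(N)}}$ states.

(b) For every $\varepsilon>0$ there is a $c>0$ such that $\mathrm{pref}(N,w)\ge2^{2^{cN}}$ whenever $N$ is sufficiently large and $w\le(1-\varepsilon)N$.

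(c) We have $\mathrm{pref}(N,w)\le(N+1)^{2^{N-w+1}}$.

The lower bounds in (a) and (b) are witnessed by explicit partial orders.

By (b) and (c), the cost is $2^{2^{\Omega(N)}}$ exactly when $N-w=\Omega(N)$. The golden ratio enters through the following result.

**Theorem 2.** Every preferential model of size $N$ is equivalent to a multi-measure model with at most $F_{N+2}=\Theta(\tau^N)$ measures. Some partial orders on $N$ states require $\Omega(\tau^N/\sqrt N)$ measures.

Fibonacci numbers also arise in a different counting problem, concerning the facets of regions that represent complete comparative probability orders (Chevyrev, Searles, and Slinko 2013).

If we start from measures, the base changes to 3, and even very large widths do not help.

**Theorem 3.** There is a constant $C$ such that for all $w\ge1$,
$$\frac{3^N}{w^2N^C}\le\log\mathrm{meas}(N,w)\le N^C\left\lceil\frac{3^N}{w}\right\rceil.$$
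In particular, $\mathrm{meas}(N,w)=2^{3^{N\pm o(N)}}$ whenever $w=2^{o(N)}$.

Finally, suppose that only one formula has to be preserved.

**Theorem 4.** For all $w\ge1$,
$$\log\mathrm{sat}(n,w)=\Theta\big(\lceil n/w\rceil\, n\log n\big).$$
Moreover, there is a consistent formula of length at most $n$ all of whose multi-measure models have $\Omega(n^2)$ states and $\Omega(n)$ measures, and assign some state a positive probability of at most $2^{-\Omega(n\log n)}$.

Thus formulas need up to $2^{\Theta(n\log n)}$ states in arbitrary preorders and up to $2^{\Theta(n^2\log n)}$ states in total preorders. The last assertion shows that the three bounds in Theorem 9 of HHI are simultaneously tight.

The next two sections prove Theorems 1 and 2. Theorems 3 and 4 then receive one section each.

## Upper Bounds for Preferential Models

A preorder can have $2^N$ upsets, but far fewer are needed in Lemma 1. For an upset $U$, let $d(U)$ be the number of minimal classes of tied states in $U$. Call $U$ *critical* if it is nonempty and $2d(U)\le|U|+1$.

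**Lemma 4.** Every comparison that is false in a preferential model is refuted by a critical upset.

*Proof.* Let $\alpha\succsim\beta$ be false, and put $A=[\![\alpha\wedge\neg\beta]\!]$ and $B=[\![\beta\wedge\neg\alpha]\!]$. An upset $U$ refutes the comparison iff $|A\cap U|<|B\cap U|$. By Lemma 1, there is therefore a set $D\subseteq B$ with $|A\cap{\uparrow}D|<|D|$. Choose $D$ minimal under inclusion, and let $U={\uparrow}D$. Then $U$ refutes the comparison.

Removing one element of $D$ and using minimality gives $|A\cap U|\ge|D|-1$. Since $A$ and $D$ are disjoint, $|U|\ge2|D|-1$. Finally, $D$ meets every minimal class of $U$, so $d(U)\le|D|$. ∎

**Lemma 5.** A preorder on $N$ states has at most $F_{N+2}$ critical upsets.

*Proof.* List the states so that each state precedes all states strictly above it. We encode an upset $U$ as a word over $\{1,2\}$ by going through the list and treating each state $v$ as follows:

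1. if $v\succeq u$ for some previously selected $u$, write nothing;
2. otherwise, if $v\in U$, select $v$ and write $2$;
3. otherwise, write $1$.

The selected states are pairwise incomparable and generate $U$, so there are $d(U)$ of them. The states that produce a $1$ are exactly those outside $U$. Hence the letters sum to $2d(U)+N-|U|$, which is at most $N+1$ if $U$ is critical.

The letters written so far determine which state produces the next letter, or that there is no next letter. Thus the word determines $U$, and no word is a proper prefix of another. Pad the word of each critical upset with $1$'s until its sum is $N+1$. The padded words are still distinct, and there are $F_{N+2}$ words over $\{1,2\}$ with sum $N+1$. ∎

*Proof of the upper bounds in Theorems 1 and 2.* Let $\mathcal M$ have size $N$. By Lemmas 1 and 4, the uniform measures on its critical upsets form an equivalent multi-measure model. Lemma 5 gives the bound in Theorem 2.

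Now regard each critical upset as a flat model and apply Lemma 2(a). We obtain
$$\mathrm{pref}(N,w)\le\mathrm{pref}(N,1)\le(N+1)^{F_{N+2}}.$$
Since $F_{N+2}\le\tau^{N+1}$ and $w\log(2N/w)\ge\log N$ for $1\le w\le N$, this gives the upper bound in Theorem 1(a).

For Theorem 1(c), fix a set $J$ of $N-w+1$ states in the field. For each $I\subseteq J$, let $\mathcal U_I$ be the family of upsets $U$ with $U\cap J=I$. Define $u\succeq_I v$ iff every member of $\mathcal U_I$ that contains $v$ also contains $u$. This is a preorder extending $\succeq$, and every member of $\mathcal U_I$ is an upset for it.

Under $\succeq_I$, the members of $I$ are greatest elements and the members of $J\setminus I$ are least elements. So $J$ is a chain, and $\succeq_I$ has width at most $w$. By Lemma 1, a comparison holds in $\mathcal M$ iff it holds under every $\succeq_I$. Apply Lemma 2(a) to these $2^{N-w+1}$ models. ∎

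## Lower Bounds for Preferential Models

**Definition 5.** For $1\le k<n$, the model $\mathcal C_{n,k}$ consists of a chain $t_1\succ\dots\succ t_k$ and $n$ pairwise incomparable states $p_1,\dots,p_n$ strictly below $t_k$. Distinct states have distinct valuations. We use the name of a state also for a Boolean formula true only at that state.

The following comparisons are true in $\mathcal C_{n,k}$:
$$t_j\succsim t_k,\qquad t_k\succsim p_i,\qquad \bot\succsim(u\wedge v)\ \text{ for distinct names }u,v.\tag{1}$$
For each $S\subseteq[n]$ with $|S|=k+1$, the upset $\{t_1,\dots,t_k\}\cup\{p_i\mid i\in S\}$ refutes the comparison
$$\gamma_S:=\Big(\bigvee_{j\le k}t_j\vee\bigvee_{i\notin S}p_i\Big)\succsim\bigvee_{i\in S}p_i.$$

In any equivalent model, the injections witnessing $t_k\succsim p_i$ attach to each $t_k$-state at most one $p_i$-state for each $i$. We will see that an upset refuting $\gamma_S$ must, at most of its $t_k$-states, contain almost exactly the attached states with indices in $S$. If the width is small, a given $t_k$-state can play this role for only a few sets $S$.

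To count these sets, define a *$w$-arrangement* to be a partition of $[n]$ into $w$ possibly empty ordered lists. A *cut* is a union of initial segments of the lists. A set is a *near-cut* if its symmetric difference with some cut has at most one element. Let $\rho(n,k,w)$ be the maximum, over all $w$-arrangements, of the fraction of $(k+1)$-element subsets of $[n]$ that are near-cuts.

**Lemma 6.** If a preferential model of width at most $w$ and size $T$ is equivalent to $\mathcal C_{n,k}$, then
$$1+\ln T\ge\frac1{2w\,\rho(n,k,w)}.$$

*Proof.* Partition the field into $w$ chains, and let $Z=[\![t_k]\!]$. By (1), the names have pairwise disjoint extensions, and we may fix inflationary injections $f_i\colon[\![p_i]\!]\to Z$. For $z\in Z$ and an upset $U$, define
$$\mathrm{tr}_z(U)=\{i\in[n]\mid z\in f_i(U\cap[\![p_i]\!])\}.$$

For each $z$, there is one $w$-arrangement in which all the sets $\mathrm{tr}_z(U)$ are cuts. To obtain it, arrange the indices $i$ for which $f_i^{-1}(z)$ exists according to the positions of the states $f_i^{-1}(z)$ in the chains. Then append the remaining indices to the end of one list.

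For each $S$ of size $k+1$, choose an upset $U_S$ refuting $\gamma_S$. Put $m_S=|U_S\cap Z|$ and $u_i=|U_S\cap[\![p_i]\!]|$. By (1) and Lemma 1, $|U_S\cap[\![t_j]\!]|\ge m_S$ for all $j$. Hence
$$km_S+\sum_{i\notin S}u_i<\sum_{i\in S}u_i.$$
Since $f_i$ is an inflationary injection, exactly $u_i$ of the states $z\in U_S\cap Z$ have $i\in\mathrm{tr}_z(U_S)$. Therefore
$$\sum_{z\in U_S\cap Z}|\mathrm{tr}_z(U_S)\mathbin{\triangle}S|=\sum_{i\in S}(m_S-u_i)+\sum_{i\notin S}u_i<m_S.\tag{2}$$

Say that $z$ *serves* $S$ if $z\in U_S\cap Z$ and $|\mathrm{tr}_z(U_S)\mathbin{\triangle}S|\le1$. By (2), $m_S>0$ and more than $m_S/2$ states serve $S$. On the other hand, each set served by $z$ is a near-cut in the arrangement of $z$. So $z$ serves at most $\rho\binom n{k+1}$ sets, where $\rho=\rho(n,k,w)$.

Let $r(z)$ be the position of $z$ among the members of $Z$ in its chain. If $z$ serves $S$, then $U_S$ contains $z$ and all earlier states of that chain, so $m_S\ge r(z)$. Consequently,
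$$\frac12\binom n{k+1}\le\sum_S\ \sum_{z\text{ serves }S}\frac1{m_S}\le\rho\binom n{k+1}\sum_{z\in Z}\frac1{r(z)}.$$
Each of the $w$ chains contributes at most $1+\frac12+\dots+\frac1T\le1+\ln T$ to the last sum. ∎

**Example.** Let $w=1$. A near-cut of size $k+1$ arises by adding an element to the initial segment of length $k$, or by deleting one from the initial segment of length $k+2$. The initial segment of length $k+1$ arises in both ways, so there are at most $(n-k)+(k+2)-1=n+1$ such near-cuts. For the 32-state model $\mathcal C_{24,8}$, Lemma 6 gives
$$1+\ln T\ge\frac1{50}\binom{24}{9}=\frac{1307504}{50}>26150.$$
Thus $T>10^{11000}$, as stated in the introduction.

*Proof of the lower bounds in Theorem 1.* For (a), take $k+1=\lfloor N(5-\sqrt5)/10\rfloor$ and $n=N-k$. By Stirling's formula,
$$\binom n{k+1}=\Theta(\tau^N/\sqrt N).\tag{3}$$
An arrangement with lists of lengths $n_1,\dots,n_w$ has $\prod_j(n_j+1)\le(1+n/w)^w$ cuts. It therefore has at most $(N+1)(2N/w)^w$ near-cuts. By Lemma 6,
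$$1+\ln\mathrm{pref}(N,w)\ge\frac{\binom n{k+1}}{2w(N+1)(2N/w)^w}.$$
Take logarithms, and use (3) and $w\log(2N/w)\ge\log N$.

For (b), we may assume $\varepsilon\le1/2$. Take $k+1=\lfloor\varepsilon N/2\rfloor$ and $n=N-k$, so that $n-w\ge\varepsilon N/2$. Fix a $w$-arrangement, and pair off consecutive entries in each list. At most one entry per list is left over. We thus obtain $r\ge\varepsilon N/4$ disjoint pairs $(i,j)$ in which $i$ precedes $j$.

Say that a set *inverts* $(i,j)$ if it contains $j$ but not $i$. A cut inverts no pair, so a near-cut inverts at most one.

Choose $S\subseteq[n]$ by including each element independently with probability $\pi=(k+1)/n$. For large $N$ we have $\varepsilon/3\le\pi\le1/2$. The pairs are then inverted independently, each with probability $\pi(1-\pi)\ge\varepsilon/6$. So $S$ is a near-cut with probability at most $(r+1)(1-\varepsilon/6)^{r-1}$.

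Since $k+1$ is a most likely value of $|S|$, it has probability at least $1/(n+1)$. Conditional on this size, $S$ is uniform. It follows that
$$\rho(n,k,w)\le(N+1)^2(1-\varepsilon/6)^{\varepsilon N/4-1}.$$
This is exponentially small in $N$, and Lemma 6 gives (b). ∎

For Theorem 2, we use the standard method for bounding the dimension of a simple game (Taylor and Zwicker 1999): we exhibit many inequalities of which no admissible weighting violates two.

*Proof of the lower bound in Theorem 2.* Choose $n,k$ as in (3), and let $\mu$ be a measure in a multi-measure model equivalent to $\mathcal C_{n,k}$. Put $m=\mu(t_k)$ and $u_i=\mu(p_i)$, so that $u_i\le m$ by (1). If $\mu$ violates $\gamma_S$, then the calculation leading to (2) gives $\|u-m\mathbf 1_S\|_1<m$. For distinct $S,S'$ of size $k+1$, we have $\|m\mathbf 1_S-m\mathbf 1_{S'}\|_1\ge2m$. So each measure violates at most one $\gamma_S$, and at least $\binom n{k+1}$ measures are needed. ∎

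## Bounds for Multi-Measure Models

Lemma 6 says nothing once the width reaches $n$. To handle larger widths, we round each model to a short description and count the descriptions. This strategy follows Rothvoß's (2013) lower bound for extended formulations of polytopes. What makes it work here is that the length of the description depends only polylogarithmically on the size of the model.

Consider preorders in which every state has one of $N$ labels. For a set $U$ of states, let $c(U)\in\mathbb N^N$ count the occurrences of each label in $U$.

**Lemma 7.** Let $0<\eta\le1$ and $L=1+\lfloor\log_{1+\eta}T\rfloor$. The labeled preorders of width at most $w$ and size at most $T$ can be divided into at most
$$(L+1)^{w^2L}\,(N/\eta+1)^{NwL}$$
classes with the following property. If two preorders are in the same class, then for every upset $U$ of one there is an upset $U'$ of the other such that $\|c(U)-c(U')\|_1\le4\eta|U'|$.

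*Proof.* Put $g(0)=0$ and $g(\ell)=1+\lfloor\log_{1+\eta}\ell\rfloor$ for integers $\ell\ge1$. For $j$ in the range of $g$, let $m_j$ be the least $\ell$ with $g(\ell)=j$. Then $g(\ell)=j$ implies $m_j\le\ell\le(1+\eta)m_j$.

Fix a partition of each preorder into $w$ chains. If an upset meets the chains in segments of lengths $\ell_1,\dots,\ell_w$, call $(g(\ell_1),\dots,g(\ell_w))$ its *type*. Upsets are closed under union and intersection, and $g$ is monotone. So the set $\Lambda\subseteq\{0,\dots,L\}^w$ of types is closed under coordinatewise maximum and minimum. It also contains $0$.

For $i\in[w]$ and $j\in[L]$, let $\lambda^{i,j}$ be the least member of $\Lambda$ whose $i$th coordinate is at least $j$, or $0$ if there is none. Every $\lambda\in\Lambda$ is the coordinatewise maximum of the vectors $\lambda^{i,\lambda_i}$ with $\lambda_i>0$. Thus these $wL$ vectors determine $\Lambda$, and there are at most $(L+1)^{w^2L}$ possibilities for $\Lambda$.

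Next, for each chain and each $j\in[L]$ in the range of $g$, record the label counts of the first $m_j$ states of the chain, rounded down to multiples of $\eta m_j/N$. Record zeros if the chain is too short. There are at most $(N/\eta+1)^{NwL}$ possible records. Put two preorders in the same class if they have the same $\Lambda$ and the same record.

Given an upset $U$ of one, of type $\lambda$, choose an upset $U'$ of the other with the same type. Let $m=\sum_i m_{\lambda_i}\le|U'|$, and let $\hat c$ be the sum of the recorded vectors for the pairs $(i,\lambda_i)$ with $\lambda_i>0$. Shortening the segments to lengths $m_{\lambda_i}$ removes at most $\eta m$ states, and rounding loses at most another $\eta m$. So both $c(U)$ and $c(U')$ are within $\ell_1$-distance $2\eta m$ of $\hat c$. ∎

*Proof of Theorem 3.* For the upper bound, let $\Gamma$ be the set of all comparisons true in a given multi-measure model of size $N$. The false comparisons have at most $3^N$ different vectors. Apply Lemma 3 once for each such vector, and combine the resulting flat models by Lemma 2(b). This gives an equivalent model of width at most $w$ and size at most $3^N(N^{N/2+1}+1)^{\lceil3^N/w\rceil}$.

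For the lower bound, we construct many models that remain distinguishable after rounding. Put
$$h=\lceil\log(2N+1)\rceil,\qquad d=N-h-2,\qquad r=\lfloor d/3\rfloor,\qquad s=2r+1.$$
Let $Y$ be the set of vectors in $\{-1,0,1\}^d$ with $r+1$ entries equal to $1$ and $r$ entries equal to $-1$. By Stirling's formula, $|Y|=\Theta(3^d/d)\ge3^N/N^{O(1)}$.

Take $N$ states $1,\dots,d,a,b_0,\dots,b_h$, each named by its own variable. For $x\in Y$, define positive weights
$$\nu_x(i)=2s-1-2x_i\quad(i\in[d]),\qquad\nu_x(a)=1,\qquad\nu_x(b_j)=2^j.$$
For $y\in Y$, we have
$$\sum_{i\in[d]}y_i\nu_x(i)=2s-1-2\,x\cdot y.\tag{4}$$
This equals $-1$ if $y=x$. Otherwise $x\cdot y\le s-1$, so it is at least $1=\nu_x(a)$.

For each nonempty $X\subseteq Y$, let $\mathfrak M_X$ have as its measures the normalizations of the $\nu_x$ with $x\in X$. Choose an equivalent preferential model $\mathcal N_X$ of width at most $w$ and size at most $T=\mathrm{meas}(N,w)$. By equivalence, each state in its field satisfies exactly one of the $N$ names, which we take as its label.

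The comparisons $a\vee b_0\vee\dots\vee b_{j-1}\succsim b_j$, for $0\le j\le h$, and $b_h\succsim i$, for $i\in[d]$, hold in $\mathfrak M_X$. By Lemma 1 and induction on $j$, every upset $U$ of $\mathcal N_X$ satisfies $c_{b_j}(U)\le2^jc_a(U)$. Hence no coordinate of $c(U)$ exceeds $2^hc_a(U)$, and
$$c_a(U)\ge\delta|U|,\qquad\text{where }\delta=1/(N2^h).$$

Extend each $y\in Y$ by zeros on $a,b_0,\dots,b_h$. By (4), Lemma 1, and equivalence:

(i) if $y\in X$, then $y\cdot c(U)<0$ for some upset $U$ of $\mathcal N_X$;

(ii) if $y\notin X$, then $y\cdot c(U)\ge c_a(U)\ge\delta|U|$ for every upset $U$ of $\mathcal N_X$.

Apply Lemma 7 with $\eta=\delta/4$. Suppose that $\mathcal N_X$ and $\mathcal N_{X'}$ are in the same class and that $y\in X\setminus X'$. Take $U$ as in (i) and a corresponding upset $U'$ of $\mathcal N_{X'}$. Then (ii) gives
$$y\cdot c(U)\ge y\cdot c(U')-\delta|U'|\ge0,$$
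a contradiction. So the models $\mathcal N_X$ lie in distinct classes, and
$$|Y|-1\le w^2L\log(L+1)+NwL\log(N/\eta+1).$$
Here $1/\eta=O(N^2)$, so $L=O(N^2\log T)$. The upper bound already proved gives $\log(L+1)=O(N)$. Therefore $|Y|\le w^2N^{O(1)}\log T$, as required. ∎

## Small Models for $\mathsf{IP}$

*Proof of the upper bound in Theorem 4.* Let $\theta$ have length at most $n$ and hold at a state $v$ of a multi-measure model $\mathfrak M$. In each subformula $\varphi\succsim\psi$ of $\theta$, replace the outermost $\succsim$-subformulas of $\varphi$ and $\psi$ by their truth values in $\mathfrak M$. Together with $\bot\succsim\top$, this yields at most $n$ comparisons. By induction on subformulas, any model that agrees with $\mathfrak M$ on these comparisons satisfies $\theta$ at a state with the valuation of $v$.

Let $\Gamma$ consist of the true ones. For each false one, Lemma 3 gives a flat model of size at most $n^{n/2+1}$. Lemma 2(b) now yields
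$$\mathrm{sat}(n,w)\le n\,(n^{n/2+1}+1)^{\lceil n/w\rceil}.\qquad∎$$

For the lower bound, we use the following result.

**Theorem 5** (Alon and Vũ 1997)**.** The largest absolute value of an entry in the inverse of an invertible $b\times b$ matrix with entries in $\{0,1\}$ is $b^{(1/2+o(1))b}$.

Fix a large $b$. By permuting rows and columns and changing the signs of columns, we obtain an invertible $A\in\{-1,0,1\}^{b\times b}$ such that the solution of $Az=(1,0,\dots,0)^{\mathsf T}$ satisfies $z\ge0$ and $z_1\ge b^{b/3}$. Put
$$m=b^2,\qquad K=z_1^{\,b}\ge m^{m/6}.$$
Writing down $A$ takes $O(m)$ symbols. We will describe it once and use it $b$ times, so that a formula of length $O(m)$ forces the ratio $K$.

Let $\chi$ be a Boolean formula of length $O(m)$ stating that:

- at most one of $x_0,\dots,x_b$ holds, and at most one of $y_1,\dots,y_b$ holds;
- $g_i\leftrightarrow\bigvee_{r:A_{ir}=1}y_r$ and $h_i\leftrightarrow\bigvee_{r:A_{ir}=-1}y_r$, for $i\in[b]$;
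- $p_{i-1}\to p_i$ and $q_{i-1}\to q_i$, for $i\in[m]$.

Put $\alpha_i=p_i\wedge\neg p_{i-1}$, $\beta_i=q_i\wedge\neg q_{i-1}$, and $\sigma=x_0\wedge y_1$. Given $\chi$, the $\alpha_i$ are pairwise exclusive, and so are the $\beta_i$. Let $\theta$ be the conjunction of the following formulas:

**(C1)** $\chi\succsim\top$;

**(C2)** $(x_j\wedge g_1)\approx\big((x_j\wedge h_1)\vee(x_{j-1}\wedge y_1)\big)$, for $j\in[b]$;

**(C3)** $(x_j\wedge g_i)\approx(x_j\wedge h_i)$, for $j\in[b]$ and $2\le i\le b$;

**(C4)** $\alpha_i\succsim\sigma$, for $i\in[m]$;

**(C5)** $\neg(\neg\beta_i\succsim\sigma)$, for $i\in[m]$.

The length of $\theta$ is $O(m)$.

**Lemma 8.** The formula $\theta$ is consistent, and every measure $\mu$ in a multi-measure model of $\theta$ satisfies $\mu(\sigma)\le1/K$.

*Proof.* Suppose $\mu(\chi)=1$, and define vectors $v^0,\dots,v^b$ by $v^j_r=\mu(x_j\wedge y_r)$. Then $\mu$ satisfies (C2) and (C3) iff $Av^j=(v_1^{j-1},0,\dots,0)^{\mathsf T}$ for all $j\in[b]$, that is, iff $v^j=v_1^{j-1}z$. In that case $1\ge v^b_1=K\mu(\sigma)$.

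For consistency, give $x_0\wedge y_1$ weight $1$, give $x_j\wedge y_r$ weight $z_1^{j-1}z_r$ for $j,r\in[b]$, and normalize. Let $\chi$ determine the values of the $g_i$ and $h_i$. Independently choose one of the $\alpha_i$ uniformly at random. For $i\in[m]$, let $\mu_i$ be the resulting measure in which $\beta_i$ is certain. Since $0<\mu_i(\sigma)\le1/K\le1/m$, these $m$ measures form a model of $\theta$. ∎

*Proof of the lower bounds in Theorem 4.* Choose $b$ so that $m=\Theta(n)$ and $\theta$ has length at most $n$.

Consider a multi-measure model of $\theta$. By (C5) and Lemma 8, for each $i\in[m]$ it has a measure $\mu_i$ with
$$\mu_i(\neg\beta_i)<\mu_i(\sigma)\le1/K.\tag{5}$$
Since $\mu_i(\chi\wedge\beta_i)>1/2$, these $m$ measures are distinct. By (C4), for all $i,j\in[m]$,
$$\mu_i(\chi\wedge\alpha_j\wedge\beta_i)\ge\mu_i(\sigma)-\mu_i(\neg\beta_i)>0.$$
These $m^2$ events are pairwise disjoint, so there are at least $m^2$ states. By (5), some state has positive probability at most $1/K=2^{-\Omega(n\log n)}$. This proves the last assertion of the theorem.

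Now consider a preferential model of $\theta$ of width at most $w$. Apply (5) to the uniform measures on its nonempty upsets. We obtain upsets $U_1,\dots,U_m$ such that
$$|U_i\setminus[\![\beta_i]\!]|<|U_i\cap[\![\sigma]\!]|\le|U_i|/K.$$
In particular $|U_i|\ge K$, which suffices when $w>m$.

Suppose $w\le m$, and partition the field into $w$ chains. Assign to each $i$ a chain containing at least $|U_i|/w$ elements of $U_i$. Some chain is assigned to at least $t=\lceil m/w\rceil$ indices. The intersections $V_i$ of the corresponding upsets with this chain are nested. After renumbering, we have $V_1\subseteq\dots\subseteq V_t$, with
$$|V_1|\ge K/m\qquad\text{and}\qquad|V_i\setminus[\![\beta_i]\!]|\le(m/K)|V_i|.$$
The sets $[\![\beta_i]\!]$ are pairwise disjoint by (C1), and $K\ge2m$. Hence for $i<t$,
$$\tfrac12|V_i|\le|V_i\cap[\![\beta_i]\!]|\le|V_{i+1}\setminus[\![\beta_{i+1}]\!]|\le(m/K)|V_{i+1}|.$$
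The size of the model is therefore at least $(K/2m)^t=2^{\Omega(\lceil n/w\rceil n\log n)}$. ∎

## Discussion

The completeness theorem of HHI shows that the logic of finite preferential models cannot detect incomparability between states. Our results show that incomparability nevertheless makes a doubly exponential difference to the size of a representation. Their method of stacking duplicated states, once restricted to critical upsets, achieves the optimal base. Writing the multiplicities of states in binary removes only one of the two exponentials.

None of this affects the NP-completeness of consistency in $\mathsf{IP}$. Theorem 4 does show that a preferential model can serve as a polynomial certificate only in compressed form.

Two gaps remain. For width $w=\alpha N$ with $0<\alpha<1$ fixed, Theorem 1 gives $\log\log\mathrm{pref}(N,w)=\Theta(N)$ but does not determine the constant. For exponentially large widths, Theorem 3 leaves open whether the correct dependence on width is closer to $1/w$ or to $1/w^2$.
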